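# PREFERENCE LABELS IN REBEL: AN EXACT ERROR FLOOR, HEADROOM AMPLIFICATION, AND NO AGNOSTIC NOISE ADAPTIVITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Run on Bradley–Terry labels, REBEL becomes iterated DPO. A recent analysis leaves open whether its guarantee can improve as the labels become less noisy. We answer in that analysis's format, where every fit meets a supplied excess-risk budget $\varepsilon$. For small steps and long horizons, the worst-case regret equals the value of an explicit linear program over measures on three scalars. Suppose rewards span $B$ logits, the label entropy of distinct pairs is at most $H$, and the comparator has coverage $C$ and lies at most $S$ below the optimum. For $B\ge40$, $e^{-B/8}\le\varepsilon\le H$ and $C\varepsilon\le1$, this value is, within absolute constants,

$$B\min\Big\{1,\frac{\Sigma}{\log(e\Sigma/(C\varepsilon))}\Big\},\qquad \Sigma=S+\min\{\sqrt{C\varepsilon},\,C\sqrt{H\varepsilon}\}+C\varepsilon .$$

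Against an optimal comparator the loop therefore adapts to label noise, with no factor exponential in $B$. Against general covered comparators it does not: regret can be linear in $B$ while both budgets are exponentially small. On a finite-horizon instance, even exact maximum likelihood over a realizable threshold class drives the policy to nearly the minimum reward. A best-of-two update removes the dependence on $S$. In the range above, with $C\ge2$ and a fixed base distribution, it is optimal among supplied-budget reductions up to logarithms.

## 1 INTRODUCTION

REBEL (Gao et al., 2024) fits differences of policy log-ratios to reward gaps and then takes a mirror-descent step. Its guarantee is *agnostic*: it holds against every comparator that the sampling distribution covers. Anonymous (2027) extend it to a categorical loss and give a variance-weighted version. Their Remark C.3(b) considers binary preference labels fitted by the logistic loss, and asks for a guarantee that adapts to the conditional entropy of the labels.

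The obstacle is that a nearly noiseless label reveals the sign of a gap but hides its size, while the exponential update depends on the size. When the policy plays a response slightly better than the comparator, the comparator's log-probability falls. Suppose the policy then moves to a very bad response. The comparator recovers at the *fitted* gap, which can be as small as $\log(1/(C\varepsilon))$, while regret accrues at the *true* gap $B$. Any room above the comparator can thus be turned into a much larger loss below it. We call that room *headroom*.

**Contributions.**

- *An exact floor.* Under supplied budgets, the small-step, long-run worst-case regret equals a linear program, constants included (Theorem 1).
- *The extent of noise adaptivity.* We evaluate the program within constants in the range stated in the abstract, and find the sharp factor $B/\log(1/(C\varepsilon))$ by which headroom is amplified as $B\to\infty$ (Theorem 2). Adaptivity holds against optimal comparators. No agnostic bound polynomial in $B$ and the budgets exists (Corollary 1).
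- *Collapse under maximum likelihood.* Over a finite horizon, the failure occurs with sampled data, a fixed realizable class and a unique exact fit (Theorem 3).
- *The role of the update.* With a fixed base distribution, the same budgets support an agnostic, noise-adaptive guarantee for a best-of-two update (Theorem 4). Proposition 1 gives a nearly matching lower bound.

**Related work.** The closest result is Remark C.3(b) of Anonymous (2027). It proves a square-root lower bound on instances whose label entropy tends to $\log2$, and so does not reach low noise.

Analyses that convert logistic risk into squared reward error pay a factor exponential in $B$ (Zhu et al., 2023; Xie et al., 2025). Chen et al. (2025) obtain polynomial dependence using an exploration bonus and an updated sampler. Di et al. (2024) give variance-aware bounds for linear dueling bandits that retain the inverse slope of the link. We determine when the unmodified loop needs the exponential factor.

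Azar et al. (2024) observe that nearly deterministic preferences make DPO (Rafailov et al., 2023) overfit, and Song et al. (2024) show that offline DPO needs global coverage. Gölz et al. (2025) study approximation ratios caused by heterogeneous users; ours arises with one well-specified reward. Recent work studies coverage along on-policy iterations (Kim et al., 2026; Huang et al., 2026) and the link between logistic risk and preference accuracy (Wills et al., 2026). We know of no earlier matching bounds in entropy or headroom.

Building up a score advantage and then exploiting it is a known strategy against mean-based learners (Braverman et al., 2018; Deng et al., 2019). Here the scores must also pass a risk test in every round. We use the self-concordance inequality of Bach (2010). Iterated best-of-two appears in Sessa et al. (2024), noisy knockout tournaments in Falahatgar et al. (2017), and the comparison of best-of-$N$ with covered policies in Huang et al. (2025).

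## 2 SETUP AND THE LOGISTIC REBEL LOOP

**The reduction.** A context $x\sim\rho$ has a finite response set and rewards $r(x,y)\in[0,B]$, measured in logits, with $B\ge1$. Let $J(\pi)$ be the expected reward and $\operatorname{sig}(a):=1/(1+e^{-a})$. Round $t$ draws $(x,y,y')\sim\mathcal D_t:=\rho\otimes\pi_t\otimes\mu_t$, where $\mu_t$ is a base distribution. The label prefers $y$ with probability $\operatorname{sig}(a)$, where $a=r(x,y)-r(x,y')$.

A fit $f_t$ predicts the gap $g=f_t(x,y)-f_t(x,y')$. Starting from a full-support $\pi_0$, the update is

$$\pi_{t+1}(y\mid x)\propto\pi_t(y\mid x)\,e^{\eta f_t(x,y)}.$$

With a logistic fit, this is DPO with reference $\pi_t$ and coefficient $1/\eta$. The output is $\bar\pi_T:=\frac1T\sum_{t<T}\pi_t$.

**Risk and noise.** Let $\operatorname{kl}(a,g):=\mathrm{KL}(\mathrm{Ber}(\operatorname{sig}a)\,\|\,\mathrm{Ber}(\operatorname{sig}g))$, and let $h(a)$ be the entropy of $\mathrm{Ber}(\operatorname{sig}a)$. Set

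$$\varepsilon_t:=\mathbb E_{\mathcal D_t}\operatorname{kl}(a,g),\qquad H_t:=\mathbb E_{\mathcal D_t}\big[h(a)\mathbf 1\{y\ne y'\}\big].$$

Identical pairs need no label, so $H_t$ omits them. The *raw entropy* of Anonymous (2027) is $H_t+\Pr(y=y')\log2$, and our upper bounds remain valid with it.

**Assumption 1 (Budgets).** For every $t$, $\varepsilon_t\le\varepsilon$ and $H_t\le H$, where $\varepsilon,H>0$.

**Assumption 2 (Bounded update).** For every $t$, $|f_t|\le A$.

**Assumption 3 (Comparator).** For every $t$, $\pi^\star\le C\mu_t$. Also $D_0:=\mathbb E_x\mathrm{KL}(\pi^\star\|\pi_0)<\infty$, and the headroom $\mathbb E_x\max_yr(x,y)-J(\pi^\star)$ is at most $S\in[0,B]$.

The case $S=0$ is an optimal comparator, and $S=B$ is the agnostic setting. The *floor* is

$$\Phi:=\sup_{A}\ \limsup_{\eta\to0}\ \sup\ \limsup_{T\to\infty}\big[J(\pi^\star)-J(\bar\pi_T)\big],$$

where the inner supremum is over instances and runs satisfying Assumptions 1–3.

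**Why the step is a free parameter.** Remark C.3(b) ties the step to the label sharpness, which means $\eta=1$ in our units. That version can fail even at $S=0$. Give $(y^\star,u_1,u_2)$ rewards $(B,0,0)$ and log-weights $(-B/2,0,-B/2)$, and let $\mu_t=\delta_{y^\star}$. The fit $(B/2,0,B)$ swaps the probabilities of $u_1$ and $u_2$, and its mirror image swaps them back. Risk, raw entropy and $J(\pi_t)$ are then all $O(Be^{-B/2})$ forever. Small steps exclude such jumps.

**Notation.**

| Symbol | Meaning |
|---|---|
| $\kappa:=C\varepsilon$ | risk budget on comparator pairs |
| $\chi:=\min\{1,CH\}$ | entropy budget on comparator pairs |
| $\Sigma:=S+\sqrt{\kappa\chi}+\kappa$ | headroom plus estimation error |
| $\Lambda:=\log(e\Sigma/\kappa)\ge1$ | largest gap that the budget resolves |

## 3 THE FLOOR IS A PROGRAM IN THREE SCALARS

Compare a response of the comparator with a response of the policy. Record the comparator's shortfall $s$ from the best reward, its true advantage $a$, and its fitted advantage $g$.

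A *profile* is a compactly supported measure $P$ of mass at most one on

$$\{(s,a,g):\ 0\le s\le B,\ \ 0\le a+s\le B,\ \ g\in\mathbb R\}$$

that satisfies the *drift constraint* $\mathbb E_P[g\mid s]\le0$. Missing mass represents identical pairs. Define

$$V(S,\kappa,\chi):=\sup\Big\{\int a\,dP:\ \int s\,dP\le S,\ \int\operatorname{kl}(a,g)\,dP\le\kappa,\ \int h(a)\,dP\le\chi\Big\},$$

with the supremum taken over profiles.

**Theorem 1 (Exact floor).**

1. *Under Assumptions 1–3, for every $\eta>0$ and $T\ge1$,*
$$J(\pi^\star)-J(\bar\pi_T)\le V(S,\kappa+\omega,\chi),\qquad\omega:=\frac{D_0+\log2}{\eta T}+\frac{\eta A^2}2 .$$
2. *For every $\delta>0$ there is an $A$ such that, for every $\eta>0$, some run on a finite instance satisfies Assumptions 1–3 and has $J(\pi^\star)-J(\pi_t)\ge V(S,\kappa,\chi)-\delta$ for every $t$.*

*Consequently $\Phi=V(S,\kappa,\chi)$.*

*Proof idea.* Mirror descent enforces the drift constraint up to $\omega$, and coverage transfers the two budgets. Conversely, the policy can be steered around the atoms of any finite profile. Each switch may require a large error, but switches are brief. Staggering them across contexts makes their cost negligible in every round (Appendix A).

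**Remark.** Replace $\operatorname{kl}$ by $(a-g)^2$ and drop the entropy constraint. Then $\int a\le\int(a-g)\le\sqrt\kappa$, with equality at the atom $(0,\sqrt\kappa,0)$ when $\kappa\le B^2$. Headroom plays no role for that loss. It matters for $\operatorname{kl}$ because $\operatorname{kl}$ is nearly flat at large gaps.

## 4 LOW NOISE HELPS ONLY NEAR THE OPTIMUM

Complete proofs are in Appendix B.

**Theorem 2 (Sharp dependence on noise and headroom).**

1. *For all parameters, $V(S,\kappa,\chi)\le\min\{B,\ 60B\Sigma/\min\{\Lambda,B\}\}$.*
2. *Suppose*
$$B\ge40,\qquad e^{-B/8}\le\varepsilon\le H,\qquad C\varepsilon\le1.\tag{R}$$
*Then*
$$\frac B{25}\min\Big\{1,\frac\Sigma\Lambda\Big\}\le\Phi\le60B\min\Big\{1,\frac\Sigma\Lambda\Big\}.$$
*For every $\eta>0$, the lower bound holds at every iterate of a run with a fixed base distribution and $A=B/2$.*
3. *Fix $S,H,\lambda>0$ and $C\ge1$. If $B\to\infty$ with $C\varepsilon=e^{-\lambda B}$, then $\Phi\to S\,(1/\lambda-1)_+$.*

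### 4.1 Optimal comparators

At $S=0$, part 1 gives

$$\Phi\le60B\Big(\min\{\sqrt{C\varepsilon},\ C\sqrt{H\varepsilon}\}+C\varepsilon\Big).$$

This bound adapts to the label noise, and it is linear in $\varepsilon$ when $H=O(\varepsilon)$. It holds up to constants at finite horizons once $\omega\le C\varepsilon$. Under (R), part 2 shows that the only available improvements are the division by $\Lambda$ and the cap at $B$.

### 4.2 General covered comparators

For $\lambda<1$, part 3 says that a comparator $S$ below the optimum guarantees only a policy $S/\lambda$ below it. The approximation ratio is asymptotically $B/\log(1/(C\varepsilon))$, however small the fixed entropy budget is. Ratio one requires $C\varepsilon\le e^{-(1-o(1))B}$. Making the entropy exponentially small does not restore an agnostic bound.

**Corollary 1 (No agnostic noise adaptivity).** *For every $B\ge4$ and $\eta>0$ there is a run with $\mu_t=\pi^\star$, $A\le B$ and $D_0<\infty$ in which every round has $\varepsilon_t\le e^{-B/4}$, raw entropy at most $Be^{-B/4}$, and*

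$$J(\pi^\star)-J(\pi_t)\ge B/5 .$$

*Hence the agnostic floor admits no bound $\operatorname{poly}(B,C)(\varepsilon+H)^p$ with $p>0$, under either entropy convention.*

## 5 WHERE THE FAILURE COMES FROM

### 5.1 Exact maximum likelihood can collapse

The preceding lower bounds choose the fits adversarially within the budget. In the next example, each fit minimizes the empirical logistic loss on $n$ fresh pairs over a fixed class.

**Theorem 3 (Collapse with correct labels).** *Let $0<\eta\le1$ and $s:=\log(100nT)$. Suppose $B\ge3s$, $n\ge3s$ and $T\ge600Bn^2/\eta^2$. There is a three-response instance with $\mu_t=\pi^\star$ and $D_0\le s+\log3$, and a class consisting of $r$ and a one-parameter threshold family with values in $[0,B]$, such that with probability at least $0.9$:*

1. *In each of the $T$ rounds, every label on a distinct pair prefers the better response, and the unique empirical minimizer agrees with all these labels.*
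2. *Each of these rounds has $\varepsilon_t\le4sB/n$ and raw entropy at most $1/T$.*
3. *$J(\pi^\star)=B-s$, whereas $J(\bar\pi_T)\le16s+4sB/n$.*

For example, take a large integer $B$, with $n=B^4$, $\eta=B^{-4}$ and $T=B^{18}$. The risk, the entropy and $\omega$ all tend to zero. The base policy earns $B-O(\log B)$, and the trained mixture earns $O(\log B)$.

*Proof idea.* The best and worst responses are compared only with the base response, never with each other. Every threshold function slowly raises the worst relative to the best, so a sharp front sweeps through the contexts. The fitted threshold follows the front and classifies every sampled pair correctly (Appendix C).

### 5.2 A best-of-two update avoids the amplification

Fix the base distribution $\mu$ and start at $\pi_0=\mu$. Let $\pi_{t+1}$ draw two independent responses from $\pi_t$ and return the one with larger $f_t$, breaking ties at random. This update uses only the signs of the fitted gaps.

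**Theorem 4 (Agnostic adaptivity for best-of-two).** *Run $m$ such rounds under Assumption 1, and put $N=2^m$. Every $\pi^\star\le C\mu$ satisfies*

$$J(\pi^\star)-J(\pi_m)\le Be^{-N/C}+m\Big(6BN\varepsilon+4\sqrt{N\varepsilon\min\{1,NH\}}\Big).$$

For $\varepsilon\le1$, take $N$ to be the least power of two that is at least $C\log(e/\varepsilon)$. The regret is then $B\kappa+\sqrt{\kappa\chi}$ up to logarithms, whatever the headroom.

This rate cannot be substantially improved. A *supplied-budget reduction* knows $\rho$ and $\mu$, adaptively chooses policies $\pi_t$, sees only fits with $\varepsilon_t\le\varepsilon$, and outputs a policy.

**Proposition 1 (All supplied-budget reductions).** *Assume (R) and $C\ge2$. For every such reduction there are an instance and valid fits on which its expected regret is at least $\frac14\max\{B\kappa,\sqrt{\kappa\chi}\}$. The comparator is optimal with coverage at most $C$, and $H_t\le H$ under every policy.*

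Both proofs are in Appendix D.

## 6 DISCUSSION

**Takeaway.** With real-valued gaps and squared error, covering a good response is enough to compete with it. With sharp preference labels, the guarantee also depends on how much better the uncovered responses are. Correct labels and perfect training accuracy do not certify progress.

**Open problem.** Our constructions store a large deficit in the comparator's log-probability. A KL penalty toward a fixed reference limits that deficit but introduces bias. We have not determined the optimal trade-off.

**Limitations.** These are worst-case results, and we report no experiments. The lower bounds for the exponential update use designed initial policies that differ from the base distribution. The instance of Theorem 3 depends on the horizon. The lower bounds in Theorems 1–2 and Proposition 1 use the entropy of distinct pairs; Corollary 1 and Theorem 3 also hold for raw entropy. Sampling the policy of Theorem 4 directly takes $N$ base draws.

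## A PROOF OF THE EXACT FLOOR

We use the identity

$$\operatorname{kl}(a,g)=\int_g^a(\operatorname{sig}a-\operatorname{sig}u)\,du.\tag{1}$$

It shows that $\operatorname{kl}$ is 1-Lipschitz in $g$ and grows as either argument moves away from the other. Also, $\operatorname{kl}(-a,-g)=\operatorname{kl}(a,g)$ and $h$ is even.

### A.1 From a run to a profile

Draw $t$ uniformly from $\{0,\dots,T-1\}$ and $x\sim\rho$. Then draw $y^\star\sim\pi^\star$ and $y\sim\pi_t$ independently. Suppressing $x$, put

$$s=\max r-r(y^\star),\qquad a=r(y^\star)-r(y),\qquad g=f_t(y^\star)-f_t(y).$$

Hoeffding's lemma gives $\log\mathbb E_{\pi_t}e^{\eta f_t}\le\eta\mathbb E_{\pi_t}f_t+\eta^2A^2/2$. Summing the updates at $y^\star$ yields

$$\mathbb E[g\mid x,y^\star]\le\frac1{\eta T}\log\frac{\pi_T(y^\star)}{\pi_0(y^\star)}+\frac{\eta A^2}2 .$$

By $(\log u)_+\le\log(1+u)$ and Jensen's inequality,

$$\mathbb E\Big(\log\frac{\pi_T(y^\star)}{\pi_0(y^\star)}\Big)_+\le D_0+\mathbb E\log\frac{\pi_0(y^\star)+\pi_T(y^\star)}{\pi^\star(y^\star)}\le D_0+\log2 .$$

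Hence $\mathbb E\big(\mathbb E[g\mid x,y^\star]\big)_+\le\omega$.

On $E:=\{y\ne y^\star\}$ define $g':=g-(\mathbb E[g\mid x,y^\star,E])_+$. Let $P$ be the law of $(s,a,g')$ restricted to $E$. It is a profile, because $g'$ is bounded and $s$ is a function of $(x,y^\star)$.

Off $E$ we have $a=g=0$. Therefore $\int a\,dP=J(\pi^\star)-J(\bar\pi_T)$ and $\mathbb E[|g-g'|\mathbf 1_E]\le\omega$. Assumptions 1 and 3 and the Lipschitz property give

$$\int s\,dP\le S,\qquad\int\operatorname{kl}\,dP\le C\varepsilon+\omega,\qquad\int h\,dP\le\min\{\log2,CH\}.$$

This proves Theorem 1(1). □

### A.2 From a profile to a run

**Lemma A.1 (Realization).** *Let $P$ be a finitely supported profile, $C\ge1$, $\eta>0$, and $A\ge\max\{1,\max_P|g|\}$. There is a sequence of runs on finite instances that satisfy Assumptions 2–3 with headroom at most $\int s\,dP$. Along this sequence, uniformly in $t$,*

$$J(\pi^\star)-J(\pi_t)\to\int a\,dP,\qquad\varepsilon_t\to\frac1C\int\operatorname{kl}\,dP,\qquad H_t\to\frac1C\int h\,dP .$$

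*(a) If $C=1$ and $P$ has mass one, then $\mu_t=\pi^\star$ and $\Pr(y=y')\to0$ uniformly in $t$.*

*(b) If $A\ge B/2$ and $\mathbb E_P[a+s\mid s]\le B/2$, the base distribution can be held fixed. This adds at most $\int h(a+s-B/2)\,dP$ to the limit of $H_t$.*

*Proof.* Give the missing mass of $P$ to a context with one response.

Fix a value $s$ of positive mass $P(s)$. Let its conditional atoms be $(a_i,g_i)$, with probabilities $p_i$. For an integer $N\ge2$, create contexts $(s,j)$, $0\le j<N$, each of mass $P(s)/N$. Their responses are $y^\star$, with reward $B-s$, and one $u_i$ per atom, with reward $B-s-a_i$. Set

$$\pi^\star=\delta_{y^\star},\qquad\mu_t=C^{-1}\pi^\star+(1-C^{-1})\pi_t .$$

The coverage and headroom claims follow.

Partition the circle $\mathbb R/N\mathbb Z$ into arcs $I_i$ of lengths $Np_i$, and let $\gamma$ equal $g_i$ on $I_i$. In context $(s,j)$ define the scores

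$$W_t(u_i)=-\operatorname{dist}(j+t,I_i),\qquad W_t(y^\star)=-N(A+1)+\int_j^{j+t}\gamma(z)\,dz .$$

Take $\pi_t\propto e^{\eta W_t}$ and $f_t=W_{t+1}-W_t$. These obey the update rule, with $|f_t|\le A$ and $D_0<\infty$. By the drift constraint, a full turn contributes at most zero to the integral. A partial turn contributes at most $NA$. Thus $W_t(y^\star)\le-N$ for all $t$.

Suppose $j+t$ lies in $I_i$ at distance more than $\sqrt N$ from every other arc. Then $W_t(u_i)=f_t(u_i)=0$ and $f_t(y^\star)=g_i$, while all other scores are at most $-\sqrt N$. As $N\to\infty$, the sampled pair is $(u_i,y^\star)$ with limiting probability $1/C$, and $(u_i,u_i)$ otherwise.

At each $t$, the fraction of indices $j$ in this situation is $p_i-O(N^{-1/2})$. All integrands are bounded independently of $N$ and $t$. The three limits and (a) follow.

For (b), add a response $y^\circ$ of reward $B/2$, and take $\mu=C^{-1}\delta_{y^\star}+(1-C^{-1})\delta_{y^\circ}$. Define its score like that of $y^\star$, replacing $g_i$ by its true advantage over $u_i$, which is $a_i+s-B/2$. These advantages have nonpositive mean, so $W_t(y^\circ)\le-N$. In the situation above, the pair $(u_i,y^\circ)$ has zero risk and entropy $h(a_i+s-B/2)$. □

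*Proof of Theorem 1(2) and the formula for $\Phi$.* Take a nearly optimal feasible profile. Multiply it by a factor slightly below one, so that the risk and entropy constraints become strict.

Round $s$, $a+s$ and $g$ down to a fine grid. The headroom constraint persists, and so does the drift constraint, by the tower property. By uniform continuity, the objective, risk and entropy change arbitrarily little. Lemma A.1 with large $N$ proves part 2.

Rescaling profiles also gives $V(S,\kappa+\omega,\chi)\le(1+\omega/\kappa)V(S,\kappa,\chi)$. Letting $T\to\infty$ and then $\eta\to0$ in part 1 yields $\Phi\le V$. Part 2 yields $\Phi\ge V$. □

## B EVALUATING THE PROGRAM

### B.1 Logistic estimates

From (1), $\operatorname{sig}'\le1/4$ and $1-\operatorname{sig}u\le e^{-u}$,

$$\operatorname{kl}(a,g)\le(a-g)^2/8,\qquad\operatorname{kl}(a,g)\le e^{-g}\quad\text{when }g\le a.\tag{2}$$

For $a\ge0$, the entropy $h(a)=\log(1+e^{-a})+a/(1+e^a)$ is decreasing, and

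$$h(1)>1/2,\qquad h(a)\le(1+a)e^{-a}.\tag{3}$$

Next, $\operatorname{sig}'(a\pm u)\ge e^{-u}\operatorname{sig}'(a)$ for $u\ge0$, and $\operatorname{sig}'(a)\ge e^{-|a|}/4$. Put $d=|a-g|$ and integrate twice, as in Bach (2010):

$$k:=4e^{|a|}\operatorname{kl}(a,g)\ge d-1+e^{-d}\ge\frac{d^2}{2+d}.$$

The last step is equivalent to $\tanh(d/2)\le d/2$. Solving for $d$ gives

$$|a-g|\le k+\sqrt{2k}.\tag{4}$$

### B.2 Upper bound

**Lemma B.1.** *For $1\le L\le B$ and $0<\theta\le1/2$,*

$$V(S,\kappa,\chi)\le\Big(\frac{(1+\theta)B}{(1-\theta)L}-1\Big)S+\frac B{(1-\theta)L}\Big(7\sqrt{\kappa\chi}+\frac{4e^L\kappa}\theta\Big).$$

*Proof.* Write $R:=7\sqrt{h(a)\operatorname{kl}(a,g)}+4e^L\operatorname{kl}(a,g)/\theta$.

First suppose $s\le L$. Put $a'=\min\{a,L\}$, so that $|a'|\le L$. We claim

$$a'\le g+\theta|a'|+R.\tag{5}$$

This is immediate if $g\ge a'$. Otherwise $\operatorname{kl}(a',g)\le\operatorname{kl}(a,g)$, so (4) gives $a'-g\le k+\sqrt{2k}$ with $k=4e^{|a'|}\operatorname{kl}(a,g)$. There are two cases.

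- If $|a'|\ge1$, use $\sqrt{2k}\le\theta|a'|+k/(2\theta)$ and $1+1/(2\theta)\le1/\theta$.
- If $|a'|<1$, then $a'=a$. By (3), $2k\le16e\,h(a)\operatorname{kl}(a,g)$, and $16e<49$.

Both cases give (5).

Let $z=a'+s\ge0$. Since $|a'|\le z+s$, (5) implies $(1-\theta)z\le(1+\theta)s+g+R$. Also $a+s\le(B/L)z$, because either $a+s=z$ or $z\ge L$.

If instead $s>L$, then $a+s\le B\le(B/L)s$. Everywhere, therefore,

$$a+s\le\frac B{(1-\theta)L}\Big((1+\theta)s+g\,\mathbf 1\{s\le L\}+R\Big).$$

Integrate against a feasible profile. The term in $g$ is nonpositive by the drift constraint, and Cauchy–Schwarz bounds $\int\sqrt{h\operatorname{kl}}\,dP$ by $\sqrt{\kappa\chi}$. Subtracting $\int s\,dP$ finishes the proof. □

*Proof of Theorem 2(1).* Clearly $V\le B$. Take $\theta=1/2$ and $L=\min\{\Lambda,B\}$. Then $e^L\kappa\le e\Sigma$, so $V\le2(7+8e)B\Sigma/L\le60B\Sigma/L$. □

### B.3 Lower bounds

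*Proof of Theorem 2(2).* Under (R),

$$\kappa\le\chi,\qquad\Lambda\le1+\log(B+2)+B/8\le B/4,\qquad(1+B/2)e^{-B/2}\le\varepsilon/4.\tag{6}$$

The upper bound follows from part 1 and Theorem 1.

For the lower bound, let $q=\min\{\Sigma,\Lambda\}/12$ and $w=q/\Lambda\le1/12$. Since $e^{-\Lambda}=\kappa/(e\Sigma)$, (3) gives

$$we^{-\Lambda}\le\frac\kappa{12e},\qquad wh(\Lambda)\le\frac\kappa{6e}.\tag{7}$$

*Case 1: $S\ge\Sigma/3$.* Put mass $w$ on each of

$$(\Lambda,-\Lambda,-\Lambda)\quad\text{and}\quad(\Lambda,B-\Lambda,\Lambda).$$

The drift is zero, and $\int s\,dP=2q\le S$. By (2) and (7), the risk is at most $\kappa/(12e)$ and the entropy at most $\kappa/(3e)$. The objective is $w(B-2\Lambda)\ge wB/2$.

*Case 2: $S<\Sigma/3$.* Since $\kappa\le\sqrt{\kappa\chi}$, we have $\sqrt{\kappa\chi}\ge\Sigma/3$. Hence $w\le q\le\sqrt{\kappa\chi}/4\le\chi/4$. Put

$$\text{mass }\chi/2\text{ on }(0,0,-2q/\chi),\qquad\text{mass }w\text{ on }(0,B,\Lambda).$$

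The drift and the headroom are zero. The risk is at most $q^2/(4\chi)+\kappa/(12e)\le\kappa/64+\kappa/(12e)$. The entropy is at most $(\chi/2)\log2+\kappa/(6e)$. The objective is $wB$.

In both cases the risk is below $\kappa/2$, the entropy is below $\chi/2$, and the objective is at least $\frac B{24}\min\{1,\Sigma/\Lambda\}$.

Moreover $a+s\in\{0,B\}$, with at least half the mass on $0$. Lemma A.1(b) therefore applies with $A=B/2$. By (6), it adds at most $h(B/2)\le H/4$ to the entropy. Taking $N$ large proves the claim. □

*Proof of Theorem 2(3).* For the upper bound, apply Lemma B.1 with $\theta=1/B$ and $L=\min\{\lambda,1\}B-\sqrt B$. The first term tends to $S(1/\lambda-1)_+$. The second tends to zero, since $e^L\kappa/\theta\le Be^{-\sqrt B}$.

As $V\ge0$, the lower bound needs proof only for $\lambda<1$. Put $s=\sqrt B$ and $G=\lambda B$. Divide mass $S/s$ between $(s,-s,-s)$ and $(s,B-s,G)$ in the ratio $G:s$. For large $B$ this is a profile with zero drift and headroom $S$. Its risk is at most $e^{-G}=\kappa$, and its entropy is at most $h(\sqrt B)\le\chi$. Its objective is

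$$S\Big(\frac B{s+G}-1\Big)\longrightarrow S\Big(\frac1\lambda-1\Big).\qquad\square$$

*Proof of Corollary 1.* Put mass $1/2$ on each of $(B/4,-B/4,-B/4)$ and $(B/4,3B/4,B/4)$. The drift is zero and the objective is $B/4$. By (2) and (3), the risk is at most $e^{-B/4}/2$ and the entropy at most $(B/2)e^{-B/4}$. Apply Lemma A.1(a). □

## C PROOF OF THEOREM 3

**Instance.** Let $x$ be uniform on $(0,1]$. The responses $(b,u,y^\star)$ have rewards $(B,0,B-s)$, and $\mu_t=\pi^\star=\delta_{y^\star}$. The class consists of $r$ and, for $\theta\in[0,1]$, the functions

$$\big(f_\theta(x,b),\,f_\theta(x,u),\,f_\theta(x,y^\star)\big)=\begin{cases}(0,\ 1,\ 1+2s),&x\le\theta,\\(B-1,\ B,\ \theta),&x>\theta.\end{cases}$$

Put $p=3s/n$ and $\tau=\lceil3sT/B\rceil$. The hypotheses give

$$\tau\le4sT/B,\qquad\eta\tau\ge s,\qquad\tau\ge600n^2/\eta^2,\qquad(B-1)\tau\ge(1+2s)T.\tag{8}$$

Define

$$\ell_t(x)=\begin{cases}\eta\,(t-\tau(2+x)),&x\le1-p,\\ \eta\,(t-T-\tau),&x>1-p.\end{cases}$$

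The initial log-weights of $(b,u,y^\star)$ are $(0,\ell_0(x),-s)$, so $D_0\le s+\log3$.

**Good rounds.** A *draw* means the on-policy response of a sampled pair. Call round $t$ good if the following hold.

- **G1.** Every label on a distinct pair prefers the better response.
- **G2.** Some draw is $b$.
- **G3.** No $u$ is drawn where $\ell_t\le-\eta\tau$, and no $b$ is drawn where $\ell_t\ge\eta\tau$.
- **G4.** The largest context $x_u$ with a draw of $u$ is below the smallest context $x_b$ with a draw of $b$. If there is no such draw, set $x_u=0$ or $x_b=2$, respectively.
- **G5.** Under $\rho\otimes\pi_t$, each of $\{y=u,\,x>x_u\}$ and $\{y=b,\,x<x_b\}$ has probability at most $s/n$.

**The fit in a good round.** Identical pairs add the same loss to every function, so discard them.

For $\theta\in[x_u,x_b)$, the function $f_\theta$ classifies every pair with margin at least $\min\{2s,B-2\}=2s$. Its total loss is at most $ne^{-2s}<e^{-s}/2$. Any other threshold misclassifies a pair and loses at least $\log2$. By G2, the true reward loses at least $\log(1+e^{-s})\ge e^{-s}/2$.

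On $[x_u,x_b)$ the loss is strictly increasing in $\theta$, because each draw of $b$ has margin $B-1-\theta$. The unique minimizer is therefore $f_{x_u}$.

**The state after good rounds.** Suppose all rounds before $t$ are good. Every $f_\theta$ has $f_\theta(x,u)-f_\theta(x,b)=1$, so

$$\log\frac{\pi_t(u\mid x)}{\pi_t(b\mid x)}=\ell_t(x).$$

Before round $\tau$, G3 forces $x_u=0$. The log-ratio of $y^\star$ to $b$ then falls by $\eta(B-1)$ per round. Afterwards it rises by at most $\eta(1+2s)$ per round. By (8),

$$\pi_t(y^\star\mid x)\le e^{-s}\pi_t(b\mid x)\qquad\text{for }t\le T.\tag{9}$$

**All rounds are good with high probability.** Condition on a good history before round $t$.

- G1 fails with probability at most $ne^{-s}$, since every sampled gap between distinct responses is at least $s$.
- For $x>1-p$ we have $\pi_t(b\mid x)\ge1/3$. So G2 fails with probability at most $e^{-np/3}=e^{-s}$.
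- G3 fails with probability at most $ne^{-\eta\tau}\le ne^{-s}$.
- Each half of G5 can fail only if the sample misses a fixed tail event of probability $s/n$. This has probability at most $e^{-s}$.

For $t<\tau$ and for $t\ge4\tau$, G3 implies G4. In the other rounds, if G3 holds and G4 fails, there are draws $(x,b)$ and $(x',u)$ with $x\le x'\le1-p$. On this range $\ell_t$ is affine with slope $-\eta\tau$. The probability of such a pair is thus at most

$$\frac{n^2}{(\eta\tau)^2}\iint_{v\le v'}\operatorname{sig}(v)\operatorname{sig}(-v')\,dv\,dv'=\frac{n^2}{(\eta\tau)^2}\int_0^1\frac{-\log z}{1-z}\,dz<\frac{2n^2}{(\eta\tau)^2}.$$

Summing over the first bad round, the total failure probability is at most

$$T(2n+3)e^{-s}+\frac{6n^2}{\eta^2\tau}\le0.06 .$$

**Conclusions.** Suppose all rounds are good. Part 1 has been shown.

By G5, pairs with the wrong predicted sign have probability at most $2s/n$, and their cross-entropy is at most $B+1$. The other distinct pairs have cross-entropy at most $e^{-2s}+(B+1)e^{-s}$. Hence

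$$\varepsilon_t\le(B+2)(2s/n+e^{-s})\le4sB/n.$$

By (3) and (9), the raw entropy is at most $(2+s)e^{-s}\le1/T$. This proves part 2.

For $t\ge4\tau$ and $x\le1-p$ we have $\ell_t(x)\ge s$. By (9), $1-\pi_t(u\mid x)\le2e^{-s}\le s/n$. Hence $J(\pi_t)\le B(p+s/n)=4sB/n$. The earlier rounds contribute at most $4\tau B/T\le16s$ to the mixture. This proves part 3. □

## D PROOFS FOR OTHER UPDATES

### D.1 Proof of Theorem 4

Given $x$, draw $N$ independent leaves from $\mu$. Play a knockout tournament, deciding level $t$ by $f_t$. The two entrants of each level-$t$ match are independent draws from $\pi_t$, and the champion has law $\pi_m$.

**The best leaf.** If $\pi^\star(r>z\mid x)=\alpha$, then $\mu(r>z\mid x)\ge\alpha/C$. Some leaf therefore exceeds $z$ with probability at least

$$1-e^{-N\alpha/C}\ge\alpha(1-e^{-N/C}).$$

Integrating over $z\in[0,B]$ and over $x$, the best leaf has expected reward at least $J(\pi^\star)-Be^{-N/C}$.

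**One match.** Suppose the worse entrant wins a match with true gap $a$. The fitted gap $g$ is then zero or has the wrong sign. So

$$\operatorname{kl}(a,g)\ge\operatorname{kl}(|a|,0)=\int_0^{|a|}u\operatorname{sig}'(u)\,du\ge\frac{\min\{a^2,1\}}{11}.$$

Treating $|a|\ge1$ and $|a|<1$ separately and using (3),

$$|a|\le11B\operatorname{kl}(a,g)+5\sqrt{h(a)\operatorname{kl}(a,g)}.\tag{10}$$

**The path to the root.** Since $\pi_{t+1}\le2\pi_t$, we have $\pi_t\le2^t\mu$. Level $t$ has $N/2^{t+1}$ matches. Their expected total $\operatorname{kl}$ is therefore at most $N\varepsilon/2$, and their expected total entropy on distinct pairs is at most $NH/2$.

Follow the path from a best leaf to the root. The reward of its occupant drops only when a worse entrant wins, and then by $|a|$. The level-$t$ match on this path has expected $\operatorname{kl}$ at most $N\varepsilon/2$, and expected distinct-pair entropy at most $\min\{1,NH\}$. By (10) and Cauchy–Schwarz, its expected drop is at most

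$$6BN\varepsilon+4\sqrt{N\varepsilon\min\{1,NH\}}.$$

Summing over the $m$ levels proves the theorem. □

### D.2 Proof of Proposition 1

Use a context of mass $w$ with responses $(y_1,y_2,y_0)$ and base probabilities $(1/C,1/C,1-2/C)$. Give the remaining mass to a context with one response. For $0<\Delta\le B/2$, consider the two reward vectors

$$(B,\,B-\Delta,\,0)\qquad\text{and}\qquad(B-\Delta,\,B,\,0).$$

In both instances, answer every query with the fit $(B-\Delta,B-\Delta,0)$. Under any policy, (2), (3) and (6) give

$$\varepsilon_t\le\frac wC\operatorname{kl}(\Delta,0)+\frac\varepsilon4,\qquad H_t\le\frac wC\log2+\frac\varepsilon4 .$$

We have $\operatorname{kl}(\Delta,0)\le\min\{\log2,\Delta^2/8\}$, $\kappa\le\chi$ and $\log2+1/4<1$. Both budgets therefore hold for each of the choices

$$(w,\Delta)=(\kappa,\,B/2)\qquad\text{and}\qquad(w,\Delta)=(\chi,\,\sqrt{\kappa/\chi}).$$

The reduction's output has the same law in the two instances, and the two regrets of any policy sum to at least $w\Delta$. One instance thus has expected regret at least $w\Delta/2$. The two choices give $B\kappa/4$ and $\sqrt{\kappa\chi}/2$. □
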